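# Persistence Images of the Anisotropic Kuramoto–Sivashinsky Equation: Recovering the Parameter Without Seeing the Anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, persistence images (PIs) identify the parameter $r$ of the anisotropic Kuramoto–Sivashinsky equation. This is puzzling, because the term containing $r$ vanishes at every critical point, and stretching a surface does not change its persistence diagram. We determine what the images measure in the weakly nonlinear regime. For the nonlinearity $au_x^2+bu_y^2$ and white noise initial data, we prove a law of large numbers for the first-order response of every pixel. The response is $a+b$ times a surface that is nonzero at every time. Thus PIs determine $r$, although to this order they cannot tell the equation from an isotropic one. The difference between the masses of the $H_1$ and $H_0$ persistence surfaces gives an explicit estimator. From one snapshot, it is consistent exactly when the noise amplitude times the side of the domain tends to infinity. This includes a range in which classification by height variance performs at chance. Averaged over the early snapshots of a single run, the estimator is consistent for every amplitude and every domain size.

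**Keywords:** persistence images, Kuramoto–Sivashinsky equation, parameter inference, Gaussian fields, mass transport

## 1 Introduction

Persistent homology summarizes a surface by the heights at which the components and loops of its sublevel sets appear and disappear. Adams et al. (2017) smooth the resulting *persistence diagram* (PD) into a *persistence surface*, and integrate that surface over a grid to obtain a *persistence image* (PI). Their last experiment concerns the equation

$$\partial_tu=-\Delta u-\Delta^2u+a\,u_x^2+b\,u_y^2,\tag{1}$$

with $(a,b)=(r,1)$, periodic boundary conditions, and low-amplitude white noise as initial data. From one mean-centered snapshot at $t=3$, PIs choose correctly among five values of $r$ with accuracy 72.7%. The variance of the height achieves 20.74%, which is chance.

There are two reasons not to expect this success. A PD records only critical values, and the nonlinear term vanishes at every critical point. Moreover, the visible effect of $r$ is a slight elongation of the pattern, while a PD is invariant under every homeomorphism of the domain. This leads to the following question.

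**Problem Statement:** For surfaces grown by (1) from white noise,

1. which function of the coefficients does a PI respond to,
2. when does one snapshot determine $r$,
3. why can a PI succeed where the height variance fails, and
4. does a single run on a fixed domain determine $r$?

We answer these questions while the nonlinearity is weak, which means small amplitude or early time. Let $A$ be the amplitude of the noise and $\ell$ the side of the domain. Theorem 1 shows that the nonlinearity displaces the PI by $a+b$ times a deterministic image, up to a smaller error. To first order, therefore, a PI measures the strength of the nonlinearity and ignores its direction.

Theorem 2 shows that the displacement never vanishes. If $m_i$ is the total mass of the $H_i$ persistence surface, then $a+b$ is estimated by

$$\widehat s(t)=\frac{\sqrt t\,\bigl(m_1(u(\cdot,t))-m_0(u(\cdot,t))\bigr)}{\kappa(\sqrt t)\,A^2\ell^2},\tag{2}$$

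where $\kappa>0$ is an explicit integral. No training data are needed. As $A\to0$ and $\ell\to\infty$, this estimator is consistent exactly when $\ell\gg A^{-1}$. Classification by variance stays at chance until $\ell$ is nearly $A^{-2}$ (Theorem 3). For fixed $A$ and $\ell$, averages of (2) over dyadic times tending to zero converge to $a+b$ (Theorem 4).

The main difficulty is that persistence is nonlocal: a minimum may be paired with a distant saddle. We control the pairing by mass transport.

We review earlier work in §2 and fix the setting in §3. Pairs in the infinite plane are studied in §4. The response of PIs is derived in §5 and applied to parameter inference in §6. The appendix contains the estimates on the equation.

## 2 Related Work

The closest work is that of Beuman et al. (2013). They compute perturbatively the imbalance between the densities of maxima and minima of an initially Gaussian field under the deterministic KPZ equation, and propose reading off the nonlinear coefficient from it. The idea of detecting a nonlinearity through broken up–down symmetry is theirs. Matsubara (1994) and Gay et al. (2012) give similar expansions for the Euler characteristic and for counts of critical points.

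These results concern expectations of local quantities. For PDs, Feldbrugge et al. (2019) study the effect of weak non-Gaussianity numerically. Limit theorems for nonlocal topological functionals are available for Gaussian fields (McAuley, 2026). We know of no earlier proof of a first-order response law for PDs, or of consistency for a persistence-based estimator of a coefficient in a nonlinear PDE. Our results hold for a single realization and for each homological dimension separately.

The quantity $m_1-m_0$ is essentially an Euler integral, whose relation to persistence is due to Bobrowski and Borman (2012). Pineda Montoya et al. (2026) study a complementary inverse problem, recovering the initial state of a known graph diffusion from its PDs. The insensitivity of standard descriptors to direction motivates the directional filtrations of Topolnicki et al. (2026).

Several techniques are borrowed. We solve (1) by the method of Da Prato and Debussche (2002), which Blömker et al. (2020) apply to random initial data. Lemma 1 follows arguments of Cohen-Steiner et al. (2010) and Skraba and Turner (2020). Our use of mass transport (Benjamini et al., 1999) is modeled on the theory of minimal spanning forests (Lyons et al., 2006).

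## 3 Background

### 3.1 Persistence images of periodic surfaces

Let $\mathbb T_L=\mathbb R^2/L\mathbb Z^2$ with $L\ge1$. For $w:\mathbb T_L\to\mathbb R$ and $i\in\{0,1\}$, let $\mathrm{Dgm}_i(w)$ be the multiset of finite bars $(\beta,\delta)$ of the sublevel set filtration. A *test function* is a $C^1$ function $\Phi$ on $\{\beta\le\delta\}$ that has bounded gradient and vanishes on the diagonal. Put

$$P_i^\Phi(w)=\sum_{(\beta,\delta)\in \mathrm{Dgm}_i(w)}\Phi(\beta,\delta).$$

We weight bars by their persistence, which is the weight in the experiments of Adams et al. up to a constant factor. The value of the persistence surface at $z$ is then $P_i^{\Phi_z}$, where

$$\Phi_z(\beta,\delta)=(\delta-\beta)\,g_{(\beta,\delta-\beta)}(z)$$

and $g_c$ is the Gaussian density with mean $c$ and variance $\sigma^2$. A pixel of the PI corresponds to the test function $\int_{\rm pixel}\Phi_z\,dz$. The mass $m_i$ corresponds to $\delta-\beta$.

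Call a smooth function *generic* if it is Morse and has distinct critical values. For generic $w$, each $H_0$ bar is $(w(p),w(q))$, where the *birth point* $p$ is a local minimum and the *death point* $q$ is a saddle. At $q$, the component whose lowest point is $p$ merges with one containing a lower point.

We use three published facts.

* **(F1)** The bottleneck distance between $\mathrm{Dgm}_i(w)$ and $\mathrm{Dgm}_i(w')$ is at most $\|w-w'\|_\infty$ (Cohen-Steiner et al., 2007).
* **(F2)** The map $(\beta,\delta)\mapsto(-\delta,-\beta)$ carries $\mathrm{Dgm}_0(-w)$ onto $\mathrm{Dgm}_1(w)$ (Cohen-Steiner et al., 2009).
* **(F3)** A function $f\ge0$ on $\mathbb T_1$ has at most $C_n(\|f\|_{W^{n,2}}/c)^{2/n}$ finite bars longer than $c$, for each $n\ge2$ (Buhovsky et al., 2022, Theorem 1.12 and Remark 1.14).

**Lemma 1.** *(a) If $w$ and $w'$ have $C^{100}$ norm at most $M$, then*
$$|P_i^\Phi(w)-P_i^\Phi(w')|\le C_\Phi L^2M^{1/50}\|w-w'\|_\infty^{49/50}.$$
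*(b) Let $w_\theta$, $\theta_0\le\theta\le\theta_1$, be a smooth path. Suppose that $w_\theta$ is generic for almost every $\theta$ and that its number of critical points is integrable in $\theta$. Then, summing over the birth and death points of the $H_0$ bars of $w_\theta$,*
$$P_0^\Phi(w_{\theta_1})-P_0^\Phi(w_{\theta_0})=\int_{\theta_0}^{\theta_1}\sum_{(p,q)}\nabla\Phi\bigl(w_\theta(p),w_\theta(q)\bigr)\cdot\bigl(\dot w_\theta(p),\dot w_\theta(q)\bigr)\,d\theta.$$

**Proof.** (a) Applying (F3) to $w(L\,\cdot)+M$ shows that at most $CL^2(M/c)^{1/50}$ bars are longer than $c$. Let $h=\|w-w'\|_\infty$ and match the diagrams by (F1). Each match involving a bar longer than $h$ costs $O(h)$. The other matches cost at most a constant times the total length of the bars no longer than $h$. Sum over dyadic lengths.

(b) Multiply $\Phi$ by $\chi((\delta-\beta)/c)$, where $\chi$ is smooth, zero on $[0,1]$, and one on $[2,\infty)$. The gradient stays bounded uniformly in $c$. By (F1) and (F3), the resulting sum is Lipschitz in $\theta$. Near a generic $\theta$, the critical points move smoothly and the pairing is constant by (F1). The critical value at $p$ has derivative $\dot w_\theta(p)$. Integrate, and let $c\to0$ by dominated convergence. ∎

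### 3.2 The equation with white noise data

We consider (1) on $\mathbb T_\ell$, with initial data $A$ times standard white noise and with the spatial mean removed at all times. To study the snapshot at time $t$, set

$$\varepsilon=At^{1/4},\qquad L=\ell t^{-1/4},\qquad \nu=t^{1/2},\qquad U_s(x)=A^{-1}t^{1/4}u(t^{1/4}x,ts).$$

Then, on $\mathbb T_L$,

$$\partial_sU=\mathcal LU+\varepsilon\,\Pi Q(\nabla U,\nabla U),\qquad U_0=\Pi\xi.\tag{3}$$

Here $\xi$ is standard white noise, $\Pi$ subtracts the mean, and $Q(k,l)=ak_1l_1+bk_2l_2$. The operator $\mathcal L=-\nu\Delta-\Delta^2$ has symbol $\lambda(k)=\nu|k|^2-|k|^4$.

**Definition 1.** A sequence of parameters is *weakly nonlinear* if $\varepsilon\to0$, $L\to\infty$, $L$ is at most a fixed power of $1/\varepsilon$, and $\nu\to\nu_0\in[0,\infty)$.

All limits below are taken along such a sequence, with $a,b$ fixed. Constants $C$ are uniform along it.

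Write $\xi=L^{-1}\sum\xi_ke^{ik\cdot x}$ over $k\in(2\pi/L)\mathbb Z^2$, and let
$$\mathcal B(g,h)_s=\int_0^se^{(s-s')\mathcal L}\,\Pi Q(\nabla g_{s'},\nabla h_{s'})\,ds'.$$
The linear solution is $Z_s=e^{s\mathcal L}\Pi\xi$. Its first correction $\mathcal B(Z,Z)$ is defined by the series

$$V_s(x)=L^{-2}\!\!\sum_{k,\,l,\,k+l\ne0}\!\!K_s(k,l)\,\xi_k\xi_l\,e^{i(k+l)\cdot x},\qquad K_s(k,l)=-Q(k,l)\int_0^se^{(s-s')\lambda(k+l)+s'(\lambda(k)+\lambda(l))}ds'.$$

A *solution* of (3) is a function $Z+\varepsilon Y$ for which $s^{7/20}\|\nabla Y_s\|_\infty$ is bounded and Duhamel's formula holds in the form

$$Y=V+\varepsilon\,\mathcal B(2Z+\varepsilon Y,Y).\tag{4}$$

Outside the appendix, $U,Z,V,K$ now denote the values at $s=1$. PIs are computed from the normalized height $U$. The next three lemmas are proved in Appendix A.

**Lemma 2.** *Solutions are unique. The fields $Z,V$ are smooth, and their $C^{100}$ norms over a unit square have bounded moments of all orders. Fix $0<\eta\le1/100$ and let $M=\varepsilon^{-\eta}$. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le C\varepsilon$ on which the solution exists up to $s=1$ and*
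$$\|Z\|_{C^{100}},\ \|V\|_{C^{100}}\le M,\qquad\|U-Z-\varepsilon V\|_{C^{100}}\le C\varepsilon^2M^2.$$

Summing sixth moments over unit squares gives

$$\mathbb E\bigl(\|Z\|_\infty+\|V\|_\infty\bigr)^2\le CL^{2/3}.\tag{5}$$

If the solution does not reach $s=1$, its statistics may be given arbitrary values.

Let $Z^\infty,V^\infty$ be the stationary fields on $\mathbb R^2$ given by the single and double Wiener integrals of planar white noise, with Fourier kernels $e^\lambda$ and $K$ at $\nu=\nu_0$.

**Lemma 3.** *The empirical law of the translates $(Z,V)(x+\cdot)$, for $x$ uniform in $\mathbb T_L$, converges in probability to the law of $(Z^\infty,V^\infty)$, weakly on $C^2_{\rm loc}(\mathbb R^2;\mathbb R^2)$.*

**Lemma 4.** *(a) The field $Z^\infty$ is almost surely generic. So is $g+cZ$ on $\mathbb T_L$, for each smooth $g$ and $c\neq0$.*

*(b) The expected number of local minima of $Z$ is $(n_0+o(1))L^2$, where $n_0<\infty$ is their intensity for $Z^\infty$.*

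*(c) The number of critical points of $Z$ in a unit square has bounded second moment.*

## 4 Persistence Pairs in the Plane

Let $w$ be generic on $\mathbb R^2$. A *basin* at level $c\le\infty$ is a component of $\{w<c\}$. Any two basins are nested or disjoint. The *sides* of a saddle $q$ are the basins at level $w(q)$ that contain its two descending directions.

**Definition 2.** A local minimum $p$ and a saddle $q$ form a *pair* if $q$ has distinct sides $S,S'$ such that $S$ is bounded, $p$ is the lowest point of $S$, and $\inf_{S'}w\le w(p)$.

By genericity, a saddle belongs to at most one pair.

**Lemma 5.** *For $w=Z^\infty$, almost surely no unbounded basin has a lowest point, and every local minimum belongs to exactly one pair.*

**Proof.** We use the following principle.

$(*)$ *A family of disjoint unbounded basins, each with a marked point, that is defined measurably from $w$ and commutes with translations is almost surely empty.*

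To prove it, call a point a *site* if it lies in $\mathbb Z^2$ or is a local minimum of $w$ along an edge of the unit grid. By Rice's formula, sites have finite intensity. A basin that meets an edge contains a site on that edge, so an unbounded basin contains infinitely many sites. Let each site in a member of the family send unit mass to the marked point of that member. By stationarity, a unit cell sends and receives the same expected mass. The expected mass sent is finite, whereas a marked point receives infinite mass. This proves $(*)$.

Now consider all unbounded basins that have a lowest point, and mark them by that point. By $(*)$, none occurs at a rational level. Suppose $S\subsetneq S'$ are two such basins, at levels $c<c'$. Join the lowest point of $S'$ to $S$ by a path in $S'$. This path and $S$ lie in a basin of rational level below $c'$, which is unbounded and has a lowest point. That is impossible. The family is therefore disjoint, and $(*)$ shows that it is empty.

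Next we claim that no saddle $q$ has sides $S,S'$ with $S'$ unbounded and $\inf_Sw<\inf_{S'}w$. For rational $h$, consider all such $S'$ with $\inf_Sw<h<\inf_{S'}w$, marked by $q$. If $S_1'$ meets $S_2'$ and $w(q_1)<w(q_2)$, then $S_2'$ contains both sides of $q_1$. It then contains a point below $h$, a contradiction. So this family is disjoint, and $(*)$ proves the claim.

Finally, let $p$ be a local minimum. Let $d$ be the supremum of the levels at which $p$ is the lowest point of its basin, and let $S$ be its basin at level $d$. Then $p$ is the lowest point of $S$, so $S$ is bounded and $d<\infty$.

Let $N$ be the component of $\{w\le d\}$ containing $p$. At most one critical point has value $d$. Hence either $N=\overline S$, or $N=\overline{S\cup S'}$ for a saddle $q$ with distinct sides $S,S'$. If $N$ were compact with lowest point $p$, then $p$ would remain lowest slightly above level $d$. So the second case holds, and $S'$ either contains a point below $w(p)$ or is unbounded. By the claim, $\inf_{S'}w\le w(p)$ in both cases, so $(p,q)$ is a pair.

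Conversely, let $(p,q)$ be any pair. At levels above $w(q)$, the basin of $p$ contains $S'$. It is therefore unbounded or contains a lower minimum, and in neither case is $p$ its lowest point. Thus $w(q)=d$, which determines $q$. ∎

**Lemma 6.** *Let $w$ be generic on $\mathbb R^2$ and satisfy the conclusions of Lemma 5, and let $(p,q)$ be a pair. Let $w_n$ be generic on $\mathbb T_{L_n}$, where $L_n\to\infty$, and suppose the lifts converge to $w$ in $C^2_{\rm loc}$. Let $p_n\to p$ and $q_n\to q$ be the nearby critical points of $w_n$. For large $n$, $p_n$ is the birth point of a finite $H_0$ bar and $q_n$ is the death point of a possibly different one. Both bars converge to $(w(p),w(q))$.*

**Proof.** Apart from $q$, the boundary of $S$ is a regular level set. Take a thin neighborhood of $\overline S$, and cut off the part beyond the saddle along a short segment through $q_n$ in an ascending direction. For large $n$, we have $w_n\ge w_n(q_n)$ on the boundary of this region. The region contains exactly one descending direction at $q_n$, and its lowest point is $p_n$.

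Compact paths in $S$ or $S'$ stay below level $w_n(q_n)$ for large $n$. Hence one side of $q_n$ is trapped in the region and has lowest point $p_n$. The region embeds in $\mathbb T_{L_n}$, so $q_n$ merges two distinct components on the torus.

The bar dying at $q_n$ is born at the larger of the minima of these two components. Each point of $S'$ eventually lies in the second component, and $\inf_{S'}w\le w(p)$. The birth value therefore tends to $w(p)$.

The bar born at $p_n$ survives until $w_n(q_n)$. For each $c>w(q)$, a path in $\{w<c\}$ joins $p$ to a strictly lower point. The same path shows that this bar dies before $c$ for large $n$. ∎

## 5 Response of Persistence Surfaces and Images

We first treat arbitrary test functions, and then compute the response of the mass. Throughout, $W$ is an independent copy of $Z$.

### 5.1 Response for general test functions

**Lemma 7.** $\operatorname{Var}P_0^\Phi(Z)\le CL^2$.

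**Proof.** We use the Gaussian rotation of Pisier (1986). Apply Lemma 1(b) to $w_\theta=Z\cos\theta+W\sin\theta$ on $[0,\pi/2]$. The fields $w_\theta$ and $\dot w_\theta$ are independent copies of $Z$. The integrand has the form $\sum_p\gamma_p\dot w_\theta(p)$, where $p$ ranges over the critical points of $w_\theta$ and the bounded weights $\gamma_p$ depend only on $w_\theta$. Its second moment is at most $C\,\mathbb E\sum_{p,p'}|c_L(p-p')|$, where $c_L$ is the covariance of $Z$.

Now $c_L+L^{-2}$ is a periodized Schwartz function, so $|c_L(x)|\le C(1+|x|)^{-3}+L^{-2}$. Summing over pairs of unit squares and using Lemma 4(c) bounds the second moment by $CL^2$. Hence $\mathbb E(P_0^\Phi(Z)-P_0^\Phi(W))^2\le CL^2$. ∎

Write $V^\infty=aV^{(1)}+bV^{(2)}$. Summing over the pairs of $Z^\infty$, define

$$\Lambda_0(\Phi)=\mathbb E\sum_{(p,q):\,p\in[0,1)^2}\nabla\Phi\bigl(Z^\infty(p),Z^\infty(q)\bigr)\cdot\bigl(V^{(1)}(p),V^{(1)}(q)\bigr).\tag{6}$$

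The next proof shows that (6) converges absolutely. Exchanging the two spatial coordinates preserves the law of the noise, carries pairs to pairs, and exchanges $V^{(1)}$ with $V^{(2)}$. So replacing $V^{(1)}$ by $V^\infty$ in (6) gives $(a+b)\Lambda_0(\Phi)$.

Let $\omega=\varepsilon^{21/20}$ and $\Omega'=\Omega\cap\{\|W\|_{C^{100}}\le M\}$, so that $\mathbb P(\Omega')\to1$. Put
$$w_\theta=Z+\theta\varepsilon V+\omega W,\qquad 0\le\theta\le1.$$
The small term $\omega W$ makes $w_\theta$ Gaussian conditionally on $\xi$. For generic $w$ on $\mathbb T_L$, sum over its $H_0$ bars to define
$$R(w)=L^{-2}\sum_{(p,q)}\nabla\Phi(w(p),w(q))\cdot(V(p),V(q)).$$

**Lemma 8.** *For $w=Z$, and for $w=w_\theta$ with $\theta$ fixed,*
$$\mathbb E\,\mathbf 1_{\Omega'}\bigl|R(w)-(a+b)\Lambda_0(\Phi)\bigr|\to0.$$
*These expectations are bounded uniformly in $\theta$.*

**Proof.** *Step 1: counting critical points.* We show that, uniformly in $\theta$,

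$$\mathbb E\,\mathbf 1_{\Omega'}\#\{\text{minima of }w\}\le(n_0+o(1))L^2,\qquad \mathbb E\,\mathbf 1_{\Omega'}\!\!\sum_{\nabla w(p)=0}\!\!\bigl(1+w(p)^2+V(p)^2\bigr)\le CL^2.\tag{7}$$

For $w=Z$, this follows from Lemmas 2 and 4 and the Cauchy–Schwarz inequality.

For $w=w_\theta$, first count the critical points with $|\det\nabla^2w|<\varepsilon^{1/4}$. Given $\xi$, the Kac–Rice formula bounds their expected number by
$$C\varepsilon^{1/4}\omega^{-2}\int_{\mathbb T_L}\exp\bigl(-c\,|\nabla Z+\theta\varepsilon\nabla V|^2/\omega^2\bigr)dx.$$
On $\Omega$, the integrand is at most $\exp(-c\varepsilon^{-1/10})$ unless $|\nabla Z(x)|\le2\varepsilon M$. That event has probability $O(\varepsilon^2M^2)$. The expected count on $\Omega'$ is therefore $O(\varepsilon^{3/20}M^2L^2)$. These points contribute $O(\varepsilon^{3/20}M^4L^2)=o(L^2)$ to (7).

Let $p$ be any other critical point, with Hessian $H$, and work on $\Omega'$. We have $\|H^{-1}\|\le CM\varepsilon^{-1/4}$ and $|\nabla Z(p)|\le C\varepsilon M$. On the disc of radius $\varepsilon^{1/2}$ about $p$, the Hessians of $w$ and $Z$ differ from $H$ by at most $CM\varepsilon^{1/2}$.

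Since $M^2\varepsilon^{1/4}\to0$, the map $x\mapsto x-H^{-1}\nabla Z(x)$ contracts this disc into itself. Its fixed point is a critical point of $Z$ of the same index, within $CM^2\varepsilon^{3/4}$ of $p$. The same bounds make $\nabla w$ injective on the disc, so different points $p$ give different critical points of $Z$. The values of $(w,V)$ at $p$ differ by $o(1)$ from those of $(Z,V)$ at the new point. Thus (7) follows from the case $w=Z$.

*Step 2: a lower bound.* Define measures on $\mathbb R^3$ by summing point masses over the $H_0$ bars of $w$. The measure $\mu_L^{\rm b}$ puts mass $L^{-2}$ at each $(w(p),w(q),V(p))$, and $\mu_L^{\rm d}$ puts mass $L^{-2}$ at each $(w(p),w(q),V(q))$.

Let $\mu^{\rm b}$ and $\mu^{\rm d}$ be the corresponding expected counting measures for $(Z^\infty,V^\infty)$, taken over pairs with $p\in(0,1)^2$ and with $q\in(0,1)^2$, respectively. By Lemma 5, $\mu^{\rm b}$ has mass $n_0$. Transporting unit mass from $p$ to $q$ shows that $\mu^{\rm d}$ also has mass $n_0$.

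Fix either superscript and omit it. For bounded continuous $F\ge0$, we claim that

$$\bigl(\mu(F)-\mu_L(F)\bigr)_+\to0\quad\text{in probability}.\tag{8}$$

Since $\|w-Z\|_{C^2}\to0$ in probability, Lemma 3 holds for $(w,V)$. Every subsequence has a further subsequence along which the empirical laws converge almost surely. Fix such an outcome, with every $w$ generic.

By Skorokhod's theorem, uniform random translates of $(w,V)$ can be coupled to converge almost surely to a copy of $(Z^\infty,V^\infty)$. The number $\mu_L(F)$ is the mean, over translates, of the sum of $F$ over the birth points (or death points) in $(0,1)^2$. Lemma 6 and Fatou's lemma give $\liminf\mu_L(F)\ge\mu(F)$. This proves (8).

*Step 3: conservation of mass.* Suppose $0\le F\le1$, and apply (8) to both $F$ and $1-F$. The two deficits are bounded, so they tend to zero in mean. By (7), $\mathbb E\mathbf 1_{\Omega'}\mu_L(1)\le\mu(1)+o(1)$. Hence the two excesses also tend to zero in mean on $\Omega'$, and
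$$\mathbb E\,\mathbf 1_{\Omega'}|\mu_L(F)-\mu(F)|\to0.$$
The second bound in (7) now shows that $\mu$ has finite second moments. By truncation, it also extends the convergence to continuous $F$ of linear growth. Writing $v$ for the third coordinate, we have $R(w)=\mu_L^{\rm b}(v\,\partial_1\Phi)+\mu_L^{\rm d}(v\,\partial_2\Phi)$. Transporting the second term from $q$ back to $p$ identifies the limit as $(a+b)\Lambda_0(\Phi)$. Uniform boundedness follows from (7). ∎

Put $\Lambda_1(\Phi)=-\Lambda_0(\Phi^*)$, where $\Phi^*(\beta,\delta)=\Phi(-\delta,-\beta)$. The functionals $\Lambda_i$ depend only on $\nu_0$.

**Theorem 1.** *For every test function $\Phi$ and $i\in\{0,1\}$,*
$$P_i^\Phi(U)=\mathbb EP_i^\Phi(Z)+LX+\varepsilon L^2\bigl((a+b)\Lambda_i(\Phi)+e\bigr).$$
*Here $X=(P_i^\Phi(Z)-\mathbb EP_i^\Phi(Z))/L$ has bounded variance and does not depend on $(a,b)$, and $\mathbb E\,\mathbf 1_\Omega|e|\to0$.*

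**Proof.** Let $i=0$. On $\Omega'$, both $\|w_0-Z\|_\infty$ and $\|w_1-U\|_\infty$ are $O(\omega M)$. By Lemma 1(a), replacing $Z,U$ by $w_0,w_1$ costs
$$O(L^2M\omega^{49/50})=O(L^2\varepsilon^{1.029-\eta})=o(\varepsilon L^2).$$
By Lemma 4(a), (7), and Fubini's theorem, Lemma 1(b) applies almost surely on $\Omega'$. It gives
$$P_0^\Phi(w_1)-P_0^\Phi(w_0)=\varepsilon L^2\int_0^1R(w_\theta)\,d\theta.$$
Lemma 8 and dominated convergence give $\mathbb E\mathbf 1_{\Omega'}|e|\to0$. Since $e$ and $\Omega$ are independent of $W$, we may replace $\Omega'$ by $\Omega$. Lemma 7 bounds the variance of $X$.

For $i=1$, use (F2) and the fact that $-U$ solves (3) with coefficients $(-a,-b)$ and noise $-\xi$. ∎

**Remark 1.** Drive the equation with coefficients $(r,1)$ and the isotropic equation with $a=b=(1+r)/2$ by the same noise. By Theorem 1, their PIs differ by $o(\varepsilon L^2)$ in probability. Likewise, the nonlinearity $u_x^2-u_y^2$ has no first-order effect on any pixel.

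### 5.2 Response of the total mass

It remains to rule out times at which the response vanishes. Write $k\wedge l=k_1l_2-k_2l_1$, and define

$$\kappa(\nu)=-\frac{\displaystyle\int_0^1\!\!\iint(k\cdot l)(k\wedge l)^2\,e^{(1-s)\lambda(k+l)+(1+s)(\lambda(k)+\lambda(l))}\,dk\,dl\,ds}{\displaystyle(2\pi)^3\int|k|^2e^{2\lambda(k)}\,dk}.\tag{9}$$

This is a continuous function of $\nu\ge0$.

**Theorem 2.** *For $\Phi=\delta-\beta$, we have $\Lambda_1(\Phi)=-\Lambda_0(\Phi)=\kappa(\nu_0)/2$. Moreover, $\kappa(\nu)>0$ for every $\nu\ge0$.*

**Proof.** Since $\Phi^*=\Phi$, we have $\Lambda_1=-\Lambda_0$. Give extrema the sign $+1$ and saddles the sign $-1$. All but four critical points of a generic function on the torus are endpoints of finite bars. Lemma 8, applied to $Z$ and $-Z$, and (5) therefore give
$$L^{-2}\sum_{\nabla Z(p)=0}\operatorname{sgn}(p)V(p)\to(a+b)(\Lambda_1-\Lambda_0)$$
in probability. The left side is bounded in $L^{3/2}(\mathbb P)$ by Lemmas 2 and 4(c), so its expectation has the same limit.

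Let $\varphi_h$ be the centered planar Gaussian density of variance $h^2$, and let $\vartheta=\arg\nabla Z$. For smooth $v$, Stokes' theorem gives
$$\int v\,\varphi_h(\nabla Z)\det\nabla^2Z=-\frac1{2\pi}\int\bigl(1-e^{-|\nabla Z|^2/2h^2}\bigr)\,dv\wedge d\vartheta.$$
The integrand on the right is dominated by $|\nabla v||\nabla^2Z|/|\nabla Z|$. Letting $h\to0$ yields

$$\sum_{\nabla Z(p)=0}\operatorname{sgn}(p)v(p)=-\frac1{2\pi}\int dv\wedge d\vartheta.\tag{10}$$

For $v=V$, the dominating function has finite expectation, because $\mathbb E|\nabla Z|^{-3/2}<\infty$. We may therefore take expectations before the limit.

At a fixed point, $\nabla Z$ is independent of $\nabla^2Z$ and has covariance $\varsigma^2I$, where $\varsigma^2\to\frac12(2\pi)^{-2}\int|k|^2e^{2\lambda}$. Both $V(0)$ and
$$\det\nabla^2Z(0)=\tfrac12L^{-2}\sum(k\wedge l)^2e^{\lambda(k)+\lambda(l)}\xi_k\xi_l$$
lie in the second Wiener chaos. The second-chaos component of $\varphi_h(\nabla Z)\det\nabla^2Z$ is $(\mathbb E\varphi_h(\nabla Z))\det\nabla^2Z$. Hence
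$$L^{-2}\,\mathbb E\sum\operatorname{sgn}(p)V(p)=\frac{\mathbb E[V\det\nabla^2Z]}{2\pi\varsigma^2}=\frac{L^{-4}}{2\pi\varsigma^2}\sum K(k,l)(k\wedge l)^2e^{\lambda(k)+\lambda(l)}.$$
By symmetry in the two coordinates, we may replace $Q(k,l)$ by $\frac{a+b}2\,k\cdot l$. The Riemann sum then converges to $(a+b)\kappa(\nu_0)$. This proves the first assertion.

For positivity, fix $s\in(0,1)$ and write $(k,l)=\sqrt\rho\,(k',l')$ with $|k'|^2+|l'|^2=1$. Set
$$c=2k'\cdot l',\qquad\tau=(1-s)c,\qquad\Gamma=(1+s)(|k'|^4+|l'|^4)+(1-s)(1+c^2).$$
The exponent in (9) is $\nu(2+\tau)\rho-(\Gamma+2\tau)\rho^2$, and $\Gamma>2|\tau|$. Up to a positive constant, $\kappa$ is the integral over $s$ and the unit sphere of $-c\,(k'\wedge l')^2J(\tau)$, where
$$J(\tau)=(\Gamma+2\tau)^{-5/2}\int_0^\infty y^4\exp\Bigl(\frac{\nu(2+\tau)}{\sqrt{\Gamma+2\tau}}\,y-y^2\Bigr)dy.$$
The map $l'\mapsto-l'$ reverses the signs of $c$ and $\tau$ and fixes $\Gamma$. So it suffices to show that $J(-\tau)>J(\tau)$ for $\tau>0$.

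The prefactor is strictly larger at $-\tau$. The integral is at least as large there provided that
$$(2-\tau)^2(\Gamma+2\tau)-(2+\tau)^2(\Gamma-2\tau)=4\tau(4+\tau^2-2\Gamma)$$
is nonnegative. By Cauchy–Schwarz, $|k'|^4+|l'|^4=1-2|k'|^2|l'|^2\le1-c^2/2$. Therefore
$$2\Gamma\le4+(1-3s)c^2\le4+\tau^2.\qquad∎$$

For $a+b>0$, the nonlinearity thus removes mass from the $H_0$ surface and adds the same amount, to first order, to the $H_1$ surface.

## 6 Application: Recovering the Parameter

Let $D=m_1-m_0$. By (F2), $\mathbb ED(Z)=0$. The estimator (2) equals $D(U)/(\kappa(\nu)\varepsilon L^2)$, and $\varepsilon L=A\ell$. Theorems 1 and 2 give

$$\widehat s(t)=a+b+\frac{X_t}{\kappa(\nu)A\ell}+e_t,\qquad X_t=\frac{D(Z)}L,\tag{11}$$

where $\mathbb EX_t^2\le C$ and $\mathbb E\mathbf 1_\Omega|e_t|\to0$.

The fluctuation $X_t$ has a local expression. Take $v=Z$ in (10). The density of $dZ\wedge d\vartheta$ is the second derivative of $Z$ in the direction perpendicular to $\nabla Z$. Using $\int\Delta Z=0$ and (5), we obtain

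$$X_t=\frac1{2\pi L}\int_{\mathbb T_L}G(\nabla Z,\nabla^2Z)+o(1)\ \text{ in }L^2(\mathbb P),\qquad G(\zeta,H)=\frac{\zeta^TH\zeta}{|\zeta|^2}-\frac{\operatorname{tr}H}2.\tag{12}$$

Since $\nabla Z$ is isotropic and independent of $\nabla^2Z$, the variable $G(\nabla Z,\nabla^2Z)$ has conditional mean zero given either argument. It therefore has no component in chaos $0$ or $1$.

### 6.1 One snapshot

**Theorem 3.** *Fix $t>0$. Let $A\to0$ and $\ell\to\infty$, with $\ell$ at most a fixed power of $1/A$.*

*(i) The estimator $\widehat s(t)$ converges in probability to $a+b$ if and only if $A\ell\to\infty$.*

*(ii) Suppose $A\ell\to\infty$. Fix $i$, $\sigma$, and a rectangular window. Every sufficiently fine grid on the window has a pixel whose value alone classifies among finitely many values of $r$, with accuracy tending to one.*

*(iii) Suppose $A\ell$ is bounded, and let $I$ concatenate the $H_0$ and $H_1$ images on a fixed grid. Then $(I(U)-\mathbb EI(Z))/L$ is tight, and its subsequential limit laws depend on $(a,b)$ only through $a+b$. If $A\ell\to0$, they do not depend on $(a,b)$.*

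*(iv) Suppose $\ell\le A^{-2+\gamma}$ for some $\gamma>0$, and let $\mathcal V(w)=L^{-2}\int w^2$ be the height variance. Then $L(\mathcal V(U)-\mathbb E\mathcal V(Z))$ has a nondegenerate Gaussian limit that does not depend on $(a,b)$.*

**Proof.** (i) Sufficiency follows from (11). For necessity, we show that $X_t$ does not tend to zero in probability along any subsequence.

Put $H^\circ=H-\frac12(\operatorname{tr}H)I$. Since $\mathbb E|\nabla Z|^2/\mathbb E|\nabla Z|^4=1/(4\varsigma^2)$, the third-chaos component of $G$ is $\zeta^TH^\circ\zeta/(4\varsigma^2)$. Integration by parts gives
$$\int\nabla Z^T(\nabla^2Z)^\circ\,\nabla Z=-\int|\nabla Z|^2\Delta Z=\frac43\int Z\det\nabla^2Z.$$
So the third-chaos component of the main term in (12) is $T/(6\pi\varsigma^2)$, where
$$T=\frac1L\int Z\det\nabla^2Z=\frac1{2L^2}\sum(k\wedge l)^2e^{\lambda(k)+\lambda(l)+\lambda(k+l)}\xi_k\xi_l\xi_{-k-l}.$$
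The kernel is symmetric in the three frequencies, so $\mathbb ET^2$ is a Riemann sum with a positive limit. Thus $\mathbb E[X_tT]$ has a positive limit. The products $X_tT$ are uniformly integrable, because $X_t$ is bounded in $L^2$ and $T$ in $L^4$. This proves the claim.

(ii) Let $\psi_i(z)=\Lambda_i(\Phi_z)$. By the second moments obtained in Lemma 8, $\psi_i$ is a sum of convolutions of finite signed measures with a Gaussian and its first derivatives. It is therefore integrable and real analytic. Fubini's theorem and Theorem 2 give $\int\psi_i=\pm\kappa/2\ne0$.

Hence $\psi_i$ has a strict sign on some disc in the window. A sufficiently fine grid has a pixel in that disc, and this pixel has nonzero response. By Theorem 1, its values for different $r$ concentrate at points separated by a multiple of $\varepsilon L^2$, with errors $o(\varepsilon L^2)$ in probability.

(iii) This follows from Theorem 1 after division by $L$.

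(iv) Choose $\eta<\gamma/3$. On $\Omega$,
$$L\bigl(\mathcal V(U)-\mathcal V(Z)\bigr)=\frac{2\varepsilon}L\int ZV+O(L\varepsilon^2M^3),$$
and the last term tends to zero. The integral equals $L^{-1}\sum K(k,l)e^{\lambda(k+l)}\xi_k\xi_l\xi_{-k-l}$. No two of these frequencies sum to zero, so its second moment is at most $6L^{-2}\sum|K|^2e^{2\lambda(k+l)}$. This is $O(L^2)$ by (13) in the appendix. The first term therefore also tends to zero in probability.

Finally,
$$L(\mathcal V(Z)-\mathbb E\mathcal V(Z))=L^{-1}\sum_{k\neq0} e^{2\lambda(k)}(|\xi_k|^2-1),$$
and Lyapunov's central limit theorem applies. ∎

By (iv), a classifier that compares the variance with a bounded number of thresholds, chosen independently of the test surface, asymptotically performs at chance. The $z$-test classifier of Adams et al. has this form. In the range $A^{-1}\ll\ell\le A^{-2+\gamma}$, it fails while a single pixel succeeds. Part (iii) is a statement about images at the scale of their fluctuations, and does not exclude information at finer precision.

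### 6.2 One run

The factor $A\ell$ in (11) does not depend on $t$. Earlier snapshots are closer to Gaussian but contain more bars, and the two effects balance exactly. We can therefore average over time scales.

**Theorem 4.** *Fix any $A,\ell>0$ and $a,b\in\mathbb R$. Almost surely the solution exists on some interval $(0,t_*]$, and*
$$\frac1n\sum_{j=n+1}^{2n}\widehat s(2^{-j})\to a+b\quad\text{in probability}.$$
*Consequently, for different values of $r$, the laws of the sequence of persistence surfaces at the times $2^{-j}$ are mutually singular.*

**Proof.** The times $t_j=2^{-j}$ form a weakly nonlinear sequence with $\nu_0=0$. Since $\sum\mathbb P(\Omega_j^c)\le C\sum2^{-j/4}<\infty$, almost surely $\Omega_j$ holds for all large $j$. This gives existence. Together with $\mathbb E\mathbf 1_{\Omega_j}|e_{t_j}|\to0$, it also shows that the averages of the errors in (11) tend to zero in probability.

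It remains to average the main term of (12). Let $z_t$ be the mean-centered linear solution on $\mathbb T_\ell$ with unit amplitude, and let $\mathcal J_t=(t^{1/2}\nabla z_t,\,t^{3/4}\nabla^2z_t)$. That term equals
$$\widetilde X_t=\frac1{2\pi\ell t^{1/4}}\int_{\mathbb T_\ell}G(\mathcal J_t(x))\,dx.$$
For small $t$, the covariance of $\mathcal J_t(x)\in\mathbb R^5$ is bounded and uniformly nondegenerate.

We use Gebelein's inequality (see Arcones, 1994). If two jointly Gaussian standard vectors have cross-covariance of norm $\varrho$, then functions of them with no components in chaos $0$ or $1$ have correlation at most $\varrho^2$ in absolute value. For $t'\le t$, this and Parseval's identity give
$$\begin{aligned}|\mathbb E\widetilde X_t\widetilde X_{t'}|&\le C(tt')^{-1/4}\int_{\mathbb T_\ell}\bigl\|\mathbb E\,\mathcal J_t(x)\mathcal J_{t'}(0)^T\bigr\|^2dx\\&\le C(tt')^{1/4}\sum_{\alpha,\alpha'\in\{1,2\}}\sum_{k\ne0}(t^{1/4}|k|)^{2\alpha}(t'^{1/4}|k|)^{2\alpha'}e^{-t|k|^4}\\&\le C(t'/t)^{3/4}.\end{aligned}$$
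Along dyadic times, the covariances decay geometrically. Also $\kappa(\sqrt{t_j})\to\kappa(0)>0$. The average of the centered variables $\widetilde X_{t_j}/\kappa(\sqrt{t_j})$ thus has variance $O(1/n)$, and the convergence follows.

Given two values of $r$, choose a subsequence along which the averages converge almost surely for both. The limits $1+r$ differ, which proves mutual singularity. ∎

## 7 Conclusion

While the nonlinearity in (1) is weak, PIs detect it as a deterministic displacement proportional to $a+b$. The displacement is nonzero at every time and in each homological dimension. It appears at first order in the amplitude, where the height variance has no systematic response. PIs identify $r$ in this regime because setting $b=1$ ties the anisotropy of the equation to the strength of its nonlinearity.

Our theorems concern the continuum equation on a torus. They do not cover the saturated patterns seen at late times or predict the accuracy of a particular simulation. We also leave open whether PIs detect $|a-b|$ at second order. An experiment designed to test that should vary $a-b$ while holding $a+b$ fixed.

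## References

H. Adams, S. Chepushtanova, T. Emerson, E. Hanson, M. Kirby, F. Motta, R. Neville, C. Peterson, P. Shipman, and L. Ziegelmeier. Persistence images: A stable vector representation of persistent homology. *J. Mach. Learn. Res.*, 18, 2017. arXiv:1507.06217.

M. Arcones. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.*, 22, 1994.

J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

I. Benjamini, R. Lyons, Y. Peres, and O. Schramm. Group-invariant percolation on graphs. *Geom. Funct. Anal.*, 9, 1999.

T. Beuman, A. Turner, and V. Vitelli. Extrema statistics in the dynamics of a non-Gaussian random field. *Phys. Rev. E*, 87, 2013. arXiv:1211.0993.

D. Blömker, G. Cannizzaro, and M. Romito. Random initial conditions for semi-linear PDEs. *Proc. Roy. Soc. Edinburgh A*, 150, 2020.

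O. Bobrowski and M. S. Borman. Euler integration of Gaussian random fields and persistent homology. *J. Topol. Anal.*, 4, 2012.

L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, and V. Stojisavljević. Coarse nodal count and topological persistence. arXiv:2206.06347, 2022.

D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.*, 37, 2007.

D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Extending persistence using Poincaré and Lefschetz duality. *Found. Comput. Math.*, 9, 2009.

D. Cohen-Steiner, H. Edelsbrunner, J. Harer, and Y. Mileyko. Lipschitz functions have $L_p$-stable persistence. *Found. Comput. Math.*, 10, 2010.

G. Da Prato and A. Debussche. Two-dimensional Navier–Stokes equations driven by a space–time white noise. *J. Funct. Anal.*, 196, 2002.

J. Feldbrugge, M. van Engelen, R. van de Weygaert, P. Pranav, and G. Vegter. Stochastic homology of Gaussian vs. non-Gaussian random fields. arXiv:1908.01619, 2019.

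C. Gay, C. Pichon, and D. Pogosyan. Non-Gaussian statistics of critical sets in 2 and 3D. *Phys. Rev. D*, 85, 2012.

R. Lyons, Y. Peres, and O. Schramm. Minimal spanning forests. *Ann. Probab.*, 34, 2006.

T. Matsubara. Analytic expression of the genus in weakly non-Gaussian field induced by gravity. arXiv:astro-ph/9405037, 1994.

M. McAuley. Limit theorems for non-local functionals of smooth Gaussian fields via quasi-association. arXiv:2601.04002, 2026.

S. Pineda Montoya, E. Gallego González, J. Porras Barrera, and J. H. Rúa Muñoz. When does persistence determine a diffusing signal? arXiv:2612.02075, 2026.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.*, 1206, 1986.

P. Skraba and K. Turner. Wasserstein stability for persistence diagrams. arXiv:2006.16824, 2020.

R. Topolnicki, M. Bogdan, J. Malinowski, B. Naskręcki, M. Harańczyk, and P. Dłotko. Direction-aware topological descriptors for elastic stiffness tensor prediction in porous materials. arXiv:2604.08105, 2026.

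## Appendix A. Proofs of Lemmas 2, 3, and 4

**Proof of Lemma 2.** We have $\lambda(k)\le C-|k|^4/2$ and $|k+l|^4\le8(|k|^4+|l|^4)$. For $s\le1$, the exponent in $K_s$ is therefore at most $C-s|k+l|^4/32-s'(|k|^4+|l|^4)/4$. Integrating in $s'$ gives

$$|K_s(k,l)|\le C|k||l|\min\Bigl(s,\frac1{|k|^4+|l|^4}\Bigr)e^{-s|k+l|^4/32}\le\frac{Cs^{1/2}e^{-s|k+l|^4/32}}{1+s^{1/2}|k|^2}.\tag{13}$$

Comparing lattice sums with integrals, we obtain for every $j\ge0$
$$\mathbb E|\nabla^jZ_s(x)|^2\le Cs^{-(j+1)/2},\qquad\mathbb E|\nabla^jV_s(x)|^2\le Cs^{-j/2}.$$
The equations $\partial_sZ=\mathcal LZ$ and $\partial_sV=\mathcal LV+\Pi Q(\nabla Z,\nabla Z)$ give the same bounds for $s\partial_sZ$ and $s\partial_sV$. In a fixed Wiener chaos, all $L^q$ norms are comparable.

Apply the Sobolev embedding on boxes of duration $s/2$ and side $s^{1/4}$. This gives smoothness and the moment bounds on a unit square. For the global bounds, define
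$$\|g\|_*=\max_{0\le j\le100}\ \sup_{0<s\le1}s^{j/4+1/10}\|\nabla^jg_s\|_\infty.$$
Each dyadic $s$ requires $O(L^2s^{-1/2})$ boxes. For $q\ge6$, it follows that
$$\mathbb E\bigl(\|s^{1/4}Z\|_*+\|V\|_*\bigr)^q\le C_qL^2\sum_{s\text{ dyadic}}s^{q/10-1/2}\le C_qL^2.$$
Let $\Omega$ be the event that both norms are at most $M$. Markov's inequality with large $q$ gives $\mathbb P(\Omega^c)\le C\varepsilon$.

By scaling its kernel, the semigroup satisfies $\|\nabla^je^{s\mathcal L}g\|_\infty\le Cs^{-j/4}\|g\|_\infty$. For $j\le99$, we also have
$$\|\nabla^jQ(\nabla g_s,\nabla h_s)\|_\infty\le Cs^{-19/20-j/4}\|s^{1/4}g\|_*\|h\|_*.$$
Split the integral defining $\mathcal B$ at $s/2$. Put all derivatives on the semigroup in the first half, and at most one in the second. This yields

$$s^{j/4+1/10}\|\nabla^j\mathcal B(g,h)_s\|_\infty\le Cs^{3/20}\|s^{1/4}g\|_*\|h\|_*,\qquad j\le100.\tag{14}$$

Since $\varepsilon M\to0$, on $\Omega$ the right side of (4) is a contraction of the ball $\|Y\|_*\le2M$. Its fixed point satisfies $\|Y-V\|_*\le C\varepsilon M^2$, as required.

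The case $j=1$ of (14) uses only first derivatives. The factor $s^{3/20}$ then gives uniqueness for a short time, and the usual continuation argument gives it afterwards. ∎

**Proof of Lemma 3.** Approximate $e^\lambda$ and $K$, at $\nu=\nu_0$, by Fourier transforms of real, smooth, compactly supported kernels. Use the $L^2$ norms with weights $(1+|k|)^8$ and $(1+|k+l|)^8$, which are finite by (13). Let $\widetilde Z,\widetilde V$ be the corresponding Wiener integrals, on the torus or on the plane.

By the Wiener isometry and the embedding $H^4\subset C^2$, the mean square $C^2$ error on a fixed disc is bounded by the weighted squared error of the kernels. On the torus this error is a Riemann sum. It converges to the planar integral by (13) and dominated convergence, and the omitted zero frequencies are negligible. The error can thus be made arbitrarily small, simultaneously on the plane and on all large tori.

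The fields $(\widetilde Z,\widetilde V)$ have finite range of dependence, and their local law on a large torus equals that on the plane. By Chebyshev's inequality, the spatial average of any bounded Lipschitz local functional of them converges in probability to its planar mean. The approximation transfers this to $(Z,V)$. A countable family of such functionals determines weak convergence. ∎

**Proof of Lemma 4.** We use Bulinskaya's lemma and the Kac–Rice formulas (Azaïs and Wschebor, 2009, Chapter 6). The spectral density of $Z^\infty$ is positive, and $Z$ contains every nonzero Fourier mode. For either field, any finite list of distinct derivative evaluations is therefore a nondegenerate Gaussian vector. The covariance of $Z$ converges locally, with all derivatives, to that of $Z^\infty$.

(a) Let $w$ be either field in the statement. Since $\nabla w(x)$ has bounded density, $w$ is almost surely Morse. For $x\ne y$, the vector $(\nabla w(x),\nabla w(y),w(x)-w(y))$ has five components and locally bounded density, but only four parameters. So it almost surely never vanishes.

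(b) The one-point Kac–Rice formula is continuous in the covariance.

(c) Let $x,y$ lie in a unit square. The vector
$$\Bigl(\nabla Z(x),\ \frac{\nabla Z(y)-\nabla Z(x)}{|x-y|}\Bigr)$$
is uniformly nondegenerate, by compactness. The density of $(\nabla Z(x),\nabla Z(y))$ at zero is thus $O(|x-y|^{-2})$.

When both gradients vanish, each Hessian determinant is at most $C|x-y|\,\|Z\|_{C^3}^2$ in absolute value, with the norm taken over the square. Conditioning a centered Gaussian field on zero values does not increase the moments of a seminorm. Hence the two-point Kac–Rice intensity is bounded, and so is the second moment of the count. ∎
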